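\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}_m(S)}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hmu}{{\hat\mu}}

\title{An Elementary Proof of Upper and Lower Bounds for Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Principal Component Analysis (KPCA) learns a low-dimensional subspace of a feature space from a sample. Haddouche, Guedj and Shawe-Taylor used PAC-Bayes theory to bound how much of a new point this subspace loses and retains, in terms of the eigenvalues of the Gram matrix. We give a short proof of their bounds from first principles. One deterministic inequality, obtained from Taylor's formula and Cauchy--Schwarz, controls both the reconstruction error and the variance term. The resulting bounds have smaller constants and hold for all projection dimensions at once. The original statement contains two miscopied coefficients. We correct them, and show by examples that both corrections are necessary.
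\end{abstract}

\tableofcontents

\section{Introduction}

Kernel PCA \citep{scholkopf} embeds a sample in a Hilbert space and keeps the $k$ leading eigendirections of its empirical covariance. On the sample itself, the average squared norm that is kept or lost can be read from the spectrum of the Gram matrix. The statistical question is whether these numbers remain accurate on new data.

\citet{st} answered this question with Rademacher complexities, and \citet{blanchard} obtained faster rates by localisation. For a finite data space, \citet{hgs} gave explicit and fully empirical fast-rate bounds that apply to any kernel. Their main theorem is the subject of this note, and to our knowledge theirs is its only proof so far.

That proof treats the possible outputs of KPCA as a class of predictors, bounds the size of this class, and calls on two substantial results. One is the PAC-Bayes-kl inequality, in the relaxed form of \citet{ts}. The other is the empirical Bernstein inequality of \citet{mp}, which rests on the concentration of self-bounding functions. The second theorem of \citet{hgs} requires a third such result, due to \citet{mgg}.

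\paragraph{Our contributions.}
We dispense with all three results and with the class of predictors. On a finite space, the empirical distribution is close to the true one in relative entropy. We show in a few lines that this closeness bounds the true mean of \emph{every} $[0,1]$-valued function by its first two empirical moments. Applied to the KPCA residual, this is the upper bound. Applied once more, it makes the classical Bernstein inequality empirical, which gives the lower bound. The second theorem of \citet{hgs} then follows from the triangle inequality. We prove every ingredient, including Bernstein's inequality.

The main theorem of \citet{hgs} is false exactly as printed, because two coefficients differ from those in the results it invokes. What we prove is a strengthening of the theorem with these coefficients restored.

\paragraph{Outline.}
Section~\ref{sec:background} fixes the setting and recalls the original statement. Section~\ref{sec:results} presents the bounds and compares the argument with earlier work. Section~\ref{sec:proofs} contains the proofs; that of the main theorem occupies Sections~\ref{sec:tools} and~\ref{sec:proof1}.

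\section{Notation and background}
\label{sec:background}

The data space $\Z$ is finite, as in \citet[Section 4.2]{hgs}, whose bounds depend on $|\Z|$. Let $m\ge2$ and $\delta\in(0,1)$, and write $[m]=\{1,\dots,m\}$. The sample $S=(z_1,\dots,z_m)$ is drawn from $\mu^m$, where $\mu$ is a distribution on $\Z$. Its empirical distribution is $\hmu=\hmu_S=\frac1m\sum_i\delta_{z_i}$, which satisfies $\hmu\ll\mu$ almost surely. We set $x_+=\max(x,0)$ and
\[
\E_\nu[f]=\sum_{z}\nu(z)f(z),\qquad
\KL(\nu\|\mu)=\sum_{z:\,\nu(z)>0}\nu(z)\log\frac{\nu(z)}{\mu(z)},\qquad
\alpha(m)=\binom{|\Z|+m-1}{|\Z|-1}.
\]

\paragraph{On kernel PCA.}
Let $\kappa(z,z')=\langle\psi(z),\psi(z')\rangle$ be a kernel with feature map $\psi:\Z\to\mathcal H$, and let $R=\max_z\|\psi(z)\|>0$. Denote by $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ the eigenvalues of the Gram matrix $K=(\kappa(z_i,z_j))_{i,j}$. Let $\hat V_k(S)$ be spanned by $k$ leading orthonormal eigenvectors of $C=\frac1m\sum_i\psi(z_i)\otimes\psi(z_i)$. Ties are broken arbitrarily, and $\hat V_k(S)=\mathcal H$ if $k\ge\dim\mathcal H$. The orthogonal projections onto $V$ and $V^\bot$ are written $P_V$ and $P_V^\bot$.

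\begin{definition}
The squared norms lost and retained by KPCA, and their empirical versions, are
\begin{align*}
L_k&=\E_\mu\big[\|P^\bot_{\hat V_k(S)}\psi\|^2\big],&
\hat L_k&=\E_\hmu\big[\|P^\bot_{\hat V_k(S)}\psi\|^2\big]=\frac1m\sum_{i>k}\hat\lambda_i,\\
G_k&=\E_\mu\big[\|P_{\hat V_k(S)}\psi\|^2\big],&
\hat G_k&=\E_\hmu\big[\|P_{\hat V_k(S)}\psi\|^2\big]=\frac1m\sum_{i\le k}\hat\lambda_i.
\end{align*}
The sample variance of the diagonal of the kernel is
\[
\V=\frac1{m(m-1)}\sum_{i<j}\big(\kappa(z_i,z_i)-\kappa(z_j,z_j)\big)^2.
\]
\end{definition}

To check the two eigenvalue formulas, let $\Psi:\mathbb R^m\to\mathcal H$ send the $i$th basis vector to $\psi(z_i)$. Then $mC=\Psi\Psi^*$ and $K=\Psi^*\Psi$ have the same nonzero eigenvalues, and $\E_\hmu[\langle u,\psi\rangle^2]=\langle u,Cu\rangle$ for every $u$. It remains to sum over eigenvectors $u$.

\paragraph{Previous results.}
Put $\varepsilon=\log\alpha(m)+\log(4\sqrt m/\delta)$. For a fixed $k\in[m]$, Theorem 3.1 of \citet{hgs} asserts that with probability at least $1-\delta$,
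\begin{align}
L_k&\le\hat L_k+R^2\sqrt{\frac{2\hat L_k\varepsilon}m}+\frac{2R^2\varepsilon}m,\label{eq:old1}\\
G_k&\ge\hat G_k-R^2\sqrt{\frac{2\hat L_k\varepsilon}m}-\frac{2R^2\varepsilon}m
-\sqrt{\frac{\V\log(4/\delta)}m}-\frac{7R^2\log(4/\delta)}{3(m-1)}.\label{eq:old2}
\end{align}
Their argument yields these inequalities with two changes.
\begin{itemize}
\item[(a)] The coefficient of $\sqrt{2\hat L_k\varepsilon/m}$ is $R$ rather than $R^2$. This is what results from dividing the loss by $R^2$ and scaling back. For $R\ge1$ the change only strengthens the bounds.
\item[(b)] $\V$ becomes $2\V$. The factor $2$ is present in the result they apply \citep[Theorem 4]{mp}.
\end{itemize}

\section{Main results}
\label{sec:results}

\subsection{One event controls every projection dimension}

From now on,
\[
\eta=\frac1m\log\frac{2\alpha(m)}\delta,\qquad\tau=\frac1m\log\frac2\delta.
\]

\begin{theorem}
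\label{th:main}
With probability at least $1-\delta$, simultaneously for all $k\in[m]$,
\begin{align*}
L_k&\le\hat L_k+R\sqrt{2\hat L_k\eta}+R^2\eta,\\
G_k&\ge\hat G_k-R\sqrt{2\hat L_k\eta}-2R^2\eta-\sqrt{2\V\tau}-\tfrac32R^2\tau.
\end{align*}
\end{theorem}

Since $m\eta\le\varepsilon$, $m\tau\le\log(4/\delta)$ and $\frac32\le\frac73$, a term-by-term comparison gives the original theorem.

\begin{corollary}[Theorem 3.1 of \citealp{hgs}, corrected]
With probability at least $1-\delta$, inequalities \eqref{eq:old1} and \eqref{eq:old2} hold with the changes (a) and (b). If $R\ge1$, change (a) may be omitted. If $\kappa(z,z)$ is constant, change (b) has no effect.
\end{corollary}

No other proof could avoid these changes in general.

\begin{proposition}
\label{prop:counter}
Let $|\Z|=2$.
\begin{itemize}
\item[(i)] For every $R\in(0,1)$, there are a positive definite kernel with this value of $R$, and $\mu,k,m,\delta$, such that \eqref{eq:old1} fails with probability greater than $\delta$.
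\item[(ii)] For every $R>0$ and $c\in[1,2)$, the same is true of \eqref{eq:old2} with $c\V$ in place of $\V$.
\end{itemize}
\end{proposition}

\paragraph{Comparison with \citet{hgs}.}
Both proofs obtain $\alpha(m)$ by counting histograms, and both pass from $L_k$ to $G_k$ by Pythagoras' theorem. They differ in the two steps that carry the difficulty.
\begin{itemize}
\item \emph{The residual.} Their PAC-Bayes bound requires a change of measure on predictors, an exponential moment bound for the binary relative entropy of bounded variables, and an inversion of that entropy. Lemma~\ref{lem:transfer} below is empirical from the outset, so nothing has to be inverted. It covers all functions, so no class of subspaces or rule for breaking ties is needed.
\item \emph{The variance.} The theorem of \citet{mp} combines a Bernstein-type bound with a separate concentration inequality for the sample variance, which uses the entropy method and a fourth-moment identity. Here the variance is handled in one line, \eqref{eq:var}, by the same lemma and on the same event as the residual.
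\end{itemize}

\paragraph{Comparison with transportation inequalities.}
Our ingredients have well-known ancestors. Lemma~\ref{lem:types} is the standard bound of the method of types \citep{csiszar}, and Lemma~\ref{lem:bernstein} is a textbook form of Bernstein's inequality \citep[Chapter 2]{blm}. Types are used to bound generalisation errors by \citet{rbs}, and relative entropy balls are used to certify data-driven decisions by \citet{vpek}.

The closest work is that of \citet[Corollary 11 and Lemma 12]{tm} in reinforcement learning; see also \citet{menard}. They turn a bound on $\KL(\hmu\|\mu)$ into Bernstein-type bounds for all functions, and compare variances under the two measures. Lemma~\ref{lem:transfer} is a variant of their inequalities in which only the empirical second moment appears. Combining a pointwise quadratic bound with Cauchy--Schwarz is an idea found in \citet{marton}. Inserting a variance estimate into Bernstein's inequality is the scheme of \citet{ams} and \citet{mp}. Our contribution is the short route from these ideas to the KPCA bounds, with no loss in the constants.

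\subsection{Half-sample bounds follow from the same event}

Let $m$ be even. Write $S^{(i)}$ for whichever of $(z_1,\dots,z_{m/2})$ and $(z_{m/2+1},\dots,z_m)$ does not contain the index $i$. The \emph{quality} and \emph{coherence} terms of \citet{hgs} are
\[
R'_{m,\ell}=\frac1m\sum_{i=1}^m\|P^\bot_{\hat V_\ell(S^{(i)})}\psi(z_i)\|^4,\qquad
R_{m,k,\ell}=\frac1m\sum_{i=1}^m\Big(\|P_{\hat V_k(S)}\psi(z_i)\|^2-\|P_{\hat V_\ell(S^{(i)})}\psi(z_i)\|^2\Big)^2.
\]

\begin{theorem}
\label{th:second}
Let $T_k=\min_{\ell\in[m]}\big(\sqrt{R_{m,k,\ell}}+\sqrt{R'_{m,\ell}}\big)$. With probability at least $1-\delta$, simultaneously for all $k\in[m]$, the bounds of Theorem~\ref{th:main} hold together with
\begin{align*}
L_k&\le\hat L_k+T_k\sqrt{2\eta}+R^2\eta,\\
G_k&\ge\hat G_k-T_k\sqrt{2\eta}-2R^2\eta-\sqrt{2\V\tau}-\tfrac32R^2\tau.
\end{align*}
\end{theorem}

As $\tau\le\eta$, this implies Theorem 3.2 of \citet{hgs} with the change (b). Their complexity term may be taken to be $m\eta$, and their unspecified constants to be $\mathcal P=\mathcal C=\sqrt2$ and $\mathcal A=\frac72R^2$.

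\section{Proofs}
\label{sec:proofs}

\subsection{Elementary preliminaries}
\label{sec:tools}

The key lemma is deterministic.

\begin{lemma}
\label{lem:transfer}
Let $\nu\ll\mu$ be distributions on $\Z$ and let $D=\KL(\nu\|\mu)$. For every $f:\Z\to[0,1]$,
\[
\E_\mu[f]\le\E_\nu[f]+\sqrt{2D\,\E_\nu[f^2]}+D.
\]
\end{lemma}

\begin{proof}
Let $y=\log(\mu/\nu)$ where $\nu>0$, and $y=0$ elsewhere. The function $d=\mu-\nu-\nu y$ satisfies
\[
\sum_z d(z)=D\qquad\text{and}\qquad d\ge\tfrac12\nu y_+^2\ge0,
\]
since $d=\nu(e^y-1-y)$ where $\nu>0$, and $d=\mu$ elsewhere. In particular $\E_\nu[y_+^2]\le2D$. By Cauchy--Schwarz,
\[
\E_\mu[f]-\E_\nu[f]=\E_\nu[yf]+\sum_z d(z)f(z)\le\E_\nu[y_+f]+D\le\sqrt{2D\,\E_\nu[f^2]}+D.\qedhere
\]
\end{proof}

Randomness enters through two classical applications of Markov's inequality.

\begin{lemma}[Method of types]
\label{lem:types}
With probability at least $1-\delta/2$, we have $\KL(\hmu\|\mu)\le\eta$.
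\end{lemma}

\begin{proof}
A sample $S$ of positive probability satisfies $e^{m\KL(\hmu_S\|\mu)}=\hmu_S^m(S)/\mu^m(S)$. The empirical distribution takes at most $\alpha(m)$ values $\nu$, one for each way of writing $m$ as an ordered sum of $|\Z|$ nonnegative integers. Hence
\[
\E\big[e^{m\KL(\hmu\|\mu)}\big]\le\sum_\nu\nu^m\big(\{S:\hmu_S=\nu\}\big)\le\alpha(m),
\]
and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}[Bernstein]
\label{lem:bernstein}
Fix $g:\Z\to[0,1]$ with variance $\sigma^2$ under $\mu$. With probability at least $1-\delta/2$, we have $\E_\hmu[g]-\E_\mu[g]\le\sigma\sqrt{2\tau}+\tau$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $X=g-\E_\mu[g]$ and $\theta\in(0,1)$. Since $\E_\mu[X^j]/j!\le\sigma^2/2$ for $j\ge2$, the exponential series gives $\log\E_\mu[e^{\theta X}]\le\frac{\sigma^2\theta^2}{2(1-\theta)}$. By Markov's inequality for $\prod_ie^{\theta X(z_i)}$, with probability at least $1-e^{-m\tau}=1-\delta/2$,
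\[
\E_\hmu[X]\le\frac\tau\theta+\frac{\sigma^2\theta}{2(1-\theta)}.
\]
Take $1/\theta=1+\sigma/\sqrt{2\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof1}

\begin{proof}
Replacing $\psi$ by $\psi/R$ divides every term by $R^2$, so assume $R=1$. Let $g(z)=\kappa(z,z)$. We work on the event, of probability at least $1-\delta$, where the conclusions of Lemmas~\ref{lem:types} and~\ref{lem:bernstein} hold. On this event Lemma~\ref{lem:transfer} applies with $\nu=\hmu$ and $D\le\eta$ to every $[0,1]$-valued function, even one that depends on $S$.

\emph{Upper bound.} For any $k$, Lemma~\ref{lem:transfer} with $f=\|P^\bot_{\hat V_k(S)}\psi\|^2$ gives
\begin{equation}
\label{eq:res}
L_k\le\hat L_k+\sqrt{2\eta\,\E_\hmu[f^2]}+\eta.
\end{equation}
Since $\E_\hmu[f^2]\le\E_\hmu[f]=\hat L_k$, this proves the first inequality.

\emph{Lower bound.} Let $h=(g-\E_\hmu[g])^2$ and $\hat\sigma^2=\E_\hmu[h]=\frac{m-1}m\V$. The mean minimises the mean squared deviation, and $h^2\le h\le1$. Lemma~\ref{lem:transfer} therefore gives
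\begin{equation}
\label{eq:var}
\sigma^2\le\E_\mu[h]\le\hat\sigma^2+\hat\sigma\sqrt{2\eta}+\eta\le(\hat\sigma+\sqrt\eta)^2.
\end{equation}
By Lemma~\ref{lem:bernstein} and $\sqrt{2\eta\tau}\le\eta+\tau/2$,
\[
\E_\hmu[g]-\E_\mu[g]\le\sqrt{2\V\tau}+\eta+\tfrac32\tau.
\]
Pythagoras' theorem gives $G_k=\E_\mu[g]-L_k$ and $\hat G_k=\E_\hmu[g]-\hat L_k$. Combining the last display with \eqref{eq:res}, we obtain
\begin{equation}
\label{eq:proj}
G_k\ge\hat G_k-\sqrt{2\eta\,\E_\hmu[f^2]}-2\eta-\sqrt{2\V\tau}-\tfrac32\tau.
\end{equation}
Using $\E_\hmu[f^2]\le\hat L_k$ again proves the second inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:second}}

\begin{proof}
Keep the normalisation, the event and the function $f$ of the previous proof. For $\ell\in[m]$, let $u_i=\|P^\bot_{\hat V_\ell(S^{(i)})}\psi(z_i)\|^2$. Then $R'_{m,\ell}=\frac1m\sum_iu_i^2$ and, by Pythagoras' theorem, $R_{m,k,\ell}=\frac1m\sum_i(f(z_i)-u_i)^2$. The triangle inequality in $\mathbb R^m$ gives $\sqrt{\E_\hmu[f^2]}\le T_k$. Substitute this in \eqref{eq:res} and \eqref{eq:proj}.
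\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

The theorems above do not depend on this subsection. We use the following form of the de Moivre--Laplace theorem \citep[Section VII.6]{feller}. Let $B_m^*$ be a standardised binomial variable with $m$ trials and a fixed parameter in $(0,1)$. If $x_m\to\infty$ and $x_m^3/\sqrt m\to0$, then $\mathbb P(B_m^*>x_m)\sim1-\Phi(x_m)$, where $\Phi$ is the standard normal distribution function.

\begin{proof}
Let $\Z=\{a,b\}$, fix $p=\mu(b)\in(0,\frac12)$ and $\gamma\in(0,1)$, and write $\hat p=\hmu(b)$. Set $t=m^{1/4}$ and $\delta=e^{-t}$, and let $m\to\infty$. As $\alpha(m)=m+1$, we have $\varepsilon\sim\log(4/\delta)\sim t$. The event
\[
A=\Big\{p-\hat p>\gamma\sqrt{2p(1-p)t/m}\Big\}
\]
has probability $e^{-(\gamma^2+o(1))t}$, which exceeds $\delta$ for large $m$. On $A$ we have $\hat p<p<\frac12$.

(i) Choose $p$ and $\gamma$ with $\gamma\sqrt{1-p}>R$. Let $\psi(a)$ and $\psi(b)$ be orthogonal of norm $R$, and take $k=1$. On $A$, the space $\hat V_1(S)$ is spanned by $\psi(a)$, so $L_1=R^2p$ and $\hat L_1=R^2\hat p$. Inequality \eqref{eq:old1} would give
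\[
p-\hat p\le R\sqrt{2\hat p\varepsilon/m}+2\varepsilon/m\le(R+o(1))\sqrt{2pt/m},
\]
which is false on $A$ for large $m$.

(ii) Choose $\gamma$ with $2\gamma^2>c$. Let $\psi(a)$ and $\psi(b)$ be orthogonal with squared norms $R^2$ and $R^2/2$, and take $k=2$. Then $\hat V_2(S)$ is the whole two-dimensional feature space, and
\[
\hat L_2=0,\qquad\hat G_2-G_2=\frac{R^2}2(p-\hat p),\qquad\V=\frac m{m-1}\,\frac{R^4}4\,\hat p(1-\hat p).
\]
On $A$, inequality \eqref{eq:old2} with $c\V$ would give
\[
p-\hat p\le\sqrt{\frac{c\,\hat p(1-\hat p)\log(4/\delta)}{m-1}}+O(t/m)\le(1+o(1))\sqrt{c\,p(1-p)t/m},
\]
which is again false for large $m$.
\end{proof}

\end{document}
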